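# Conserved Quantities of Minimum-Energy Thrust Trajectories in an Arbitrary Central Field: A Bertrand-Type Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for every smooth central force law in two or three dimensions, all conserved quantities of the minimum-energy thrust problem with unbounded control that are polynomial in the rates of the position and the control. The degree is arbitrary, and the coefficients may be any smooth functions of time, control, and position in a spherical shell. For all but two force laws, these quantities are exactly the polynomials in the Hamiltonian and the angular-momentum-type integrals. The exceptions are Hooke's law and the force of magnitude proportional to $|r|^{-1/3}$. The latter has two further conserved quantities, which generate $\mathfrak{sl}(2,\mathbb R)$ together with the Hamiltonian. In particular, Newton's law is not exceptional, and only Hooke's law gives a problem that is Liouville integrable by quantities of this class. The proof solves the Killing equations of all orders, treating the force as a perturbation of motion along cubic curves.

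## 1 Introduction

Conserved quantities have been sought in optimal spaceflight since Lawden's primer vector theory [1], because each one lowers the order of the boundary value problem. Pines [2] found an angular-momentum-type vector integral for central fields. For the inverse-square field there are also scaling relations, which involve the accumulated cost [2, 3]. The coplanar minimum-energy Kepler problem becomes integrable after averaging [4]. On the other hand, Orieux, Caillau, Combot and Féjoz [5] proved that the planar minimum-time Kepler problem is not meromorphically Liouville integrable.

Negrete and Abdelkhalik [6] recently approached the minimum-energy problem through a generalized Lagrangian in which the control is a coordinate; see also [7]. They solved the Killing equations for its point symmetries in the inverse-square field. This gave the Hamiltonian and three further quantities, which are the components of Pines's integral written in terms of the control.

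Point symmetries do not account for the best-known conserved quantities of uncontrolled motion. Bertrand's theorem [8] singles out the laws of Newton and Hooke, whose additional integrals come from velocity-dependent symmetries. The natural question after [6] is therefore which central fields have such hidden conserved quantities when the spacecraft thrusts optimally.

This paper answers the question for quantities polynomial in the generalized velocities, for all smooth central fields in the plane and in space. As in Bertrand's theorem there are exactly two exceptional laws, and one is Hooke's. The other is the inverse cube-root law, $|g|\propto|r|^{-1/3}$. No bound on the degree is imposed, and explicit dependence on time is allowed.

The group acting in the second case is known from other fourth-order problems: the beam equation $y''''=y^{-5/3}$ [9] and higher-derivative conformal mechanics [10]. To my knowledge its occurrence in optimal thrust, and the classification, are new. The use of leading terms and of integrals along unperturbed solutions follows Poincaré [11] and Ziglin [12].

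Section 2 recalls two tools. Section 3 sets up the problem and derives the candidate quantities. Section 4 states and proves the classification, and Section 5 applies it to particular fields. One explicit rank computation is placed in the Appendix.

## 2 Background

### 2.1 Killing Tensors

Let $A(y,\dot y)$ be a homogeneous polynomial of degree $k$ in $\dot y$ with smooth coefficients, and let $\mathcal S=\dot y\cdot\partial_y$. We use the following classical fact.

**(K)** *Every derivative of order $k+1$ of the coefficients of $A$ is a fixed linear combination of derivatives of order $k$ of the coefficients of $\mathcal SA$. In particular, if $\mathcal SA=0$ on a connected open set, then $A$ is polynomial in $y$, of degree at most $k$.*

Indeed, $\mathcal S$ and $y\cdot\partial_{\dot y}$ generate $\mathfrak{sl}_2$, so $\mathcal S$ is injective on polynomials of bidegree $(k+1,k)$.

### 2.2 Formal Solutions of Linear Equations

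Let $\mathcal D=\mathbb C(s)[d/ds]$, and consider the formal expressions at $s=\infty$,

$$\mathcal U=\bigoplus_Q e^{Q}\,\mathcal U_0,\qquad \mathcal U_0=\bigoplus_{\alpha\in\mathbb C/\mathbb Z}s^\alpha\,\mathbb C((1/s))[\log s].$$

Here $Q$ runs over polynomials without constant term in fractional powers $s^{1/p}$. A differential operator of order $k$ over $\mathbb C((1/s))$ has exactly $k$ independent solutions in $\mathcal U$, and each element of $\mathcal U$ solves some such equation [13, §3.2].

**Lemma 1.** *A $\mathcal D$-linear map into $\mathcal U$ from a submodule of a $\mathcal D$-module extends to the whole module.*

*Proof.* Let $0\ne L\in\mathcal D$ and $y\in\mathcal U$, and choose $L'\ne0$ with $L'y=0$. By counting dimensions, $L$ maps $\ker L'L$ onto $\ker L'$. So $L$ is surjective on $\mathcal U$. Left ideals of $\mathcal D$ are principal, and Baer's criterion applies. ∎

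## 3 Generalized Lagrangian

Let $n=2$ or $3$, let $I\subset(0,\infty)$ be an open interval, and let $f\in C^\infty(I)$. For the position $r\in\mathbb R^n$ and control $u\in\mathbb R^n$ write

$$v=\dot r,\qquad w=\dot u,\qquad s=r\cdot r,\qquad q=r\cdot u .$$

The central field is $g=f(s)r$, on the shell $s\in I$. The problem is to minimize $\frac12\int|u|^2dt$ subject to $\ddot r=g+u$. Its extremals are the Euler–Lagrange curves of $v\cdot w+fq+\frac12|u|^2$, namely

$$\ddot r=fr+u,\qquad \ddot u=fu+2f'q\,r. \tag{1}$$

The symplectic form is $\omega=dr\wedge dw+du\wedge dv$. The Hamiltonian and the rotational momentum are

$$H=v\cdot w-fq-\tfrac12u\cdot u,\qquad \Phi=r\wedge w-v\wedge u .$$

These are the quantities of [6]; $\Phi$ has one component for $n=2$ and three for $n=3$. We write $\delta_A=\{\cdot,A\}$ for the Hamiltonian vector field of $A$, so that $\delta_Ar=\partial_wA$. The time derivative along (1) is

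$$X=X_0+X_f,\qquad X_0=\partial_t+v\cdot\partial_r+u\cdot\partial_v+w\cdot\partial_u,\qquad X_fA=\delta_A(fq).$$

Let $V'(s)=-f/2$ and let $E=\frac12v\cdot v+V$ be the orbital energy. Put

$$\kappa=3q-4E,\qquad \Delta=3r\cdot w-v\cdot u .$$

Differentiation gives $X\kappa=\Delta$ and $X\Delta=2H+(4f+6sf')q$. Hence

$$D=\Delta-2tH,\qquad K=\kappa-t\Delta+t^2H$$

satisfy

$$XD=(4f+6sf')\,q,\qquad XK=-t\,(4f+6sf')\,q. \tag{2}$$

Both are conserved when $f=cs^{-2/3}$, that is, when $|g|\propto|r|^{-1/3}$. We then take $V=-\frac32cs^{1/3}$, and

$$\{D,H\}=2H,\qquad\{K,H\}=D,\qquad\{K,D\}=2K.$$

The change of $u$ generated by $K$ contains the term $-4v$. So $K$ does not come from a point symmetry of $(t,r,u)$.

## 4 Conserved Quantities for Arbitrary Central Fields

A *polynomial conserved quantity* is a polynomial $F$ in $(v,w)$ with $XF=0$. Its coefficients are smooth functions of $(t,r,u)$, for $t$ in an open interval, $r$ in the shell, and $u$ in a connected open set.

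**Theorem.** *Let $n\in\{2,3\}$ and $f\in C^\infty(I)$. The polynomial conserved quantities of (1) are exactly the following.*

1. *If $f$ is constant (Hooke's law, including zero force): the polynomials in the $4n$ linear quantities that give the initial values of $(r,v,u,w)$.*
2. *If $f=cs^{-2/3}$ with $c\neq0$: the polynomials in $H,\Phi,D,K$.*
3. *For every other $f$: the polynomials in $H$ and $\Phi$.*

**Corollary.** *System (1) has $2n$ independent, time-independent polynomial conserved quantities in involution if and only if $f$ is constant.*

We allow complex coefficients throughout the proof, and write $\mathbb N=\{0,1,2,\dots\}$.

### 4.1 Killing Equations

Put $y=(r,u)$ and write (1) as $\ddot y=a(y)$. If $F^{(k)}$ is the part of $F$ of degree $k$ in $\dot y$, then $XF=0$ becomes

$$\mathcal SF^{(k-1)}=-\partial_tF^{(k)}-a\cdot\partial_{\dot y}F^{(k+1)} . \tag{3}$$

These are the Killing equations of arbitrary order.

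**Lemma 2.** *Let $F$ be a polynomial conserved quantity.*

*(a) $F$ is a polynomial in $(v,u,w)$. Its coefficients are finite sums of terms $e^{\lambda t}t^jb(s)h(r)$, with $b$ smooth and $h$ a harmonic polynomial.*

*(b) If $f$ is a polynomial, then $F$ is also polynomial in $r$.*

*(c) If $f$ is a polynomial plus $cs^{-2/3}$, then $F$ is annihilated by a nonzero polynomial in $r\cdot\partial_r$ with real roots.*

*Proof.* Use descending induction in (3). If the right side is polynomial in $u$, then all sufficiently high $u$-derivatives of $F^{(k-1)}$ are killed by $\mathcal S$. By (K), $F^{(k-1)}$ is polynomial in $u$. The same induction with $r$-derivatives gives (b).

For (c), use polynomials in $\mathcal E=y\cdot\partial_y$ in place of derivatives. The functions killed by such polynomials with real roots form a ring containing the components of $a$, and $\mathcal S\mathcal E=(\mathcal E+1)\mathcal S$. The induction therefore applies. Since $F$ is polynomial in $u$, (c) follows.

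If $F$ has degree at most $N$, then $\tilde F=\sum\tau^{N-k}F^{(k)}$ satisfies $(\tau\partial_t+\mathcal S)\tilde F=-\tau^2a\cdot\partial_{\dot y}\tilde F$. By (K) in the variables $(t,y)$, the $N$-jet of the coefficients obeys a linear ordinary differential equation along every path. So these $F$ form a finite-dimensional space. Both $\partial_t$ and $O(n)$ act on it, which gives (a). ∎

We use two gradings:

| | $t$ | $r$ | $v$ | $u$ | $w$ |
|---|---|---|---|---|---|
| weight | $-1$ | $0$ | $1$ | $2$ | $3$ |
| degree | $0$ | $1$ | $1$ | $1$ | $1$ |

The operator $X_0$ raises weight by one and preserves degree, while $X_f$ lowers weight by one.

The trajectories of $X_0$ are cubic curves $r(t)$, with $u=\ddot r$. Let $\mathcal C\cong\mathbb C^{4n}$ be the space of complex cubics, and let $\mathcal P=\mathbb C[t,r,v,u,w]$. Then $\mathcal P=\mathbb C[\mathcal C][t]$, where $\mathbb C[\mathcal C]=\ker X_0$. From now on a dot means $X_0$, the time derivative along a fixed cubic.

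A function is *exact* if it equals $X_0B$ with $B\in C^\infty(I)\otimes_{\mathbb C[s]}\mathcal P$. Every polynomial is exact.

Shift time so that $0$ lies in the time interval. Expanding in powers of $t$ gives $F=F_N+F_{N-1}+\cdots$ by decreasing weight. The leading part $A=F_N$ satisfies $X_0A=0$. By Lemma 2(b) for the zero force, $A\in\mathbb C[\mathcal C]$, and in particular $N\ge0$. The equation $X_0F_{N-2}+X_fF_N=0$ says that

$$\delta_A(fq)\ \text{ is exact.} \tag{4}$$

Let $H_0,D_0,K_0$ be the leading parts of $H,D,K$, obtained by setting $f=V=0$. Put

$$\mathcal G=\mathbb C[H_0,\Phi],\qquad\mathcal G^+=\mathbb C[H_0,\Phi,D_0,K_0].$$

For $A=\Psi(H_0,\Phi,D_0,K_0)$ define

$$\xi=\Psi_H-2t\Psi_D+t^2\Psi_K,\qquad \chi=\Psi_D-t\Psi_K.$$

Up to a rotation, $\delta_Ar=\xi\dot r-\frac32\dot\xi r$. Hence $\delta_As=\xi\dot s-3\dot\xi s$ and $\delta_Aq=\xi\dot q-\dot\xi q-\ddot\xi\dot s$. For any function $h(s)$ this gives

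$$\delta_A(hq)=\chi\,(4h+6sh')\,q+X_0\Big(\xi hq-\ddot\xi\int h\,ds\Big). \tag{5}$$

### 4.2 Reduction to the Zero Level

For polynomial $f$, including $f=0$, let $Z=\{H=0,\ \Phi=0\}\subset\mathbb C^{4n}$.

**Lemma 3.** *The variety $Z$ is irreducible, the ideal $(H,\Phi)$ is prime, and $dH,d\Phi$ are generically independent on $Z$. For $n=3$, the points of $Z$ whose four vectors lie in a complexified real plane are Zariski dense.*

*Proof.* Every component has dimension at least $2n+2$. Where $r\wedge v\ne0$, the equation $\Phi=0$ means that $u=ar+bv$ and $w=cr-av$ for scalars $a,b,c$. Then

$$H=c\,r\cdot v-a\,v\cdot v-fq-\tfrac12u\cdot u.$$

If also $r\cdot v\ne0$, then $H=0$ determines $c$. This gives an irreducible piece of dimension $2n+2$, on which the differentials are independent. The remaining points form sets of smaller dimension:

- If $r\wedge v\ne0$ and $r\cdot v=0$, then $r\cdot r$ and $v\cdot v$ do not both vanish. So $H=0$ is a nontrivial condition on $(a,b)$.
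- If $r\wedge v=0$ and $(r,v)\ne0$, then $\Phi=0$ defines a vector bundle of rank $n+1$ over an irreducible base of dimension $n+1$. On it $H\not\equiv0$.
- The set $r=v=0$ has dimension $2n$.

Thus $Z$ is an irreducible, generically reduced complete intersection, and so it is reduced. For $n=3$, a generic point is a complex rotation of a planar one, and $SO(3,\mathbb R)$ is Zariski dense in $SO(3,\mathbb C)$. ∎

**Lemma 4.** *Grade $\mathbb C[r,v,u,w]$, or $\mathcal P$, so that $H$ and $\Phi$ are homogeneous of positive grade. Let $\mathcal G'$ be a nonnegatively graded subalgebra containing them. Let $\mathcal Y$ be a family of local holomorphic vector fields annihilating $\mathcal G'$. Suppose that every homogeneous polynomial whose $\mathcal Y$-derivatives vanish on $Z$ agrees on $Z$ with an element of $\mathcal G'$. Then every homogeneous polynomial annihilated by $\mathcal Y$ lies in $\mathcal G'$.*

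*Proof.* Put $J=(H,\Phi)$. Suppose that $A-G=\sum_{|a|=k}A_aJ^a$, with $G\in\mathcal G'$ and all terms homogeneous; this holds for $k=0$. For $Y\in\mathcal Y$ we get $\sum(YA_a)J^a=0$. The components of $J$ are transverse coordinates at generic points of $Z$, so each $YA_a$ vanishes on $Z$.

By the hypothesis and Lemma 3, $A_a\in G_a+(J)$, with $G_a\in\mathcal G'$ of the same grade. Absorbing the terms $G_aJ^a$ into $G$ increases $k$. For large $k$ the grade of $A_a$ is negative, so $G$ stops changing. Then $A-G\in\bigcap_k(J)^k=0$. ∎

### 4.3 Solving the First Perturbation Equation

A tangent vector $\delta$ to $\mathcal C$ is itself a cubic $\delta r(t)$. For $\alpha\in\mathbb C$, call $\delta$ *$\alpha$-null* if there are polynomials $P(t),R(t)$ with

$$q\,\delta s=\dot sP+sR,\qquad \delta q=\dot P-\alpha R,\qquad \deg P\le d_\alpha,\quad\deg R<d_\alpha. \tag{6}$$

Here $d_\alpha=-6\alpha$ if this is an integer greater than $5$, and $d_\alpha=5$ otherwise. Eliminating $R$ gives

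$$\alpha q\,\delta s+s\,\delta q=\alpha\dot sP+s\dot P, \tag{7}$$

which says that $\delta(s^\alpha q)=X_0(s^\alpha P)$. Call $\delta$ *$\infty$-null* if $\delta s=\eta\dot s$ with $\deg\eta\le1$.

Time translations and rotations are always null. So is the scaling $\Lambda$ defined by

$$\delta r=(2\alpha+2)t\dot r-r\quad(\alpha\ne\infty),\qquad \delta r=t\dot r\quad(\alpha=\infty);$$

for finite $\alpha$ take $P=(2\alpha+2)tq$ and $R=-2q$. For $\alpha=-2/3$, the fields $\delta_A$ with $A\in\mathcal G^+$ are null, with $P=\xi q-3\ddot\xi s$ and $R=3\ddot\xi\dot s-3\dot\xi q$.

Let $\mathcal C^\circ$ be the open set of cubics for which $s(t)$ has a simple root. There the solutions of (6) with $\delta=0$ are the multiples of $(s^{-\alpha},-\dot ss^{-\alpha-1})$ if $\alpha$ is a negative integer, and zero otherwise. So the map sending $(P,R)$ to the right sides of (6) has constant rank, as does $\eta\mapsto\eta\dot s$. The null vectors are therefore locally the common kernel of holomorphic one-forms. Using $\omega$, the condition that $\delta_A$ be null takes the form $YA=0$ for a family $\mathcal Y$ of local holomorphic vector fields on $\mathcal C^\circ$.

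The following lemma is proved in the Appendix.

**Lemma 5.** *Let $n=2$, $f=0$ and $\alpha\in\mathbb C\cup\{\infty\}$. On a nonempty open subset of the smooth part of $Z\cap\mathcal C^\circ$, the $\alpha$-null vectors tangent to $Z$ are spanned by $\delta_{H_0}$, $\delta_\Phi$ and $\Lambda$.*

**Proposition 6.** *Let $A\in\mathbb C[\mathcal C]$ be homogeneous in degree, with $\delta_A$ everywhere $\alpha$-null. Then $A\in\mathcal G$ if $\alpha\ne-2/3$, and $A\in\mathcal G^+$ if $\alpha=-2/3$.*

*Proof.* Let $\mathcal B$ be the algebra of polynomial functions on $Z$ whose $\mathcal Y$-derivatives vanish. It is graded by degree, and it is stable under $O(n)$ and under time translation, whose generator is $\partial=\delta_{H_0}$. By Lemma 4, it suffices to show that $\mathcal B=\mathbb C$ for $\alpha\ne-2/3$, and that $\mathcal B=\mathbb C[D_0,K_0]$ for $\alpha=-2/3$. Take $n=2$ in the first three steps.

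*Step 1: invariant functions.* Let $A\in\mathcal B$ be homogeneous and invariant under time translations and rotations. Then $\delta_A$ is tangent to $Z$. By Lemma 5, $dA=\mu\theta$ on an open subset of $Z$, where $\theta=\iota_\Lambda\omega|_Z$ and $\mu$ is a function.

The scaling multiplies $\omega$ by a constant. Explicitly, $d\theta=(6\alpha+4)\,\omega|_Z$ for finite $\alpha$, and $d\theta=3\,\omega|_Z$ for $\alpha=\infty$. The form $\omega|_Z$ has rank four. But wherever $dA\ne0$ we have $d\theta=d(1/\mu)\wedge dA$, which has rank at most two. Hence $A$ is constant unless $\alpha=-2/3$.

In that case $\Lambda=-\frac13\delta_{D_0}$, so $dA\wedge dD_0=0$. Rotation invariance makes the degree of $A$ even, say $2k$. Contracting with the Euler field shows that $A/D_0^k$ is constant.

*Step 2: rotation invariance is automatic.* Put $x=r_1+ir_2$ and $y=r_1-ir_2$. Let $0\ne A\in\mathcal B$ satisfy $\partial A=0$. We may take $A$ of bidegree $(i,j)$ in the cubics $(x,y)$. Its product with its mirror image is nonzero and is covered by Step 1. So $i=j=0$ unless $\alpha=-2/3$. In that case the product is a multiple of $D_0^{i+j}$, and $A$ vanishes on $Z$ only where $D_0$ does.

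For fixed $x$, the functions $H_0,\Phi,D_0$ are linear forms in $y$. They are independent unless $x,\dot x,t\dot x$ are dependent, that is, unless $x$ is a multiple of a power of a linear polynomial. Such $x$ form a set of codimension two.

For every other $x$ the fibre of $Z$ is a plane. On it $A$ is a binary form of degree $j$ with no zeros off $D_0=0$. Thus $A=b(x)D_0^j$, where $b$ is holomorphic and homogeneous of degree $i-j$. Since $b$ extends across a set of codimension two, $i\ge j$. By symmetry $i=j$, so $A$ is rotation invariant.

*Step 3: time dependence.* The derivation $\partial$ is locally nilpotent and preserves degree. If its kernel in $\mathcal B$ is $\mathbb C$, it follows that $\mathcal B=\mathbb C$.

For $\alpha=-2/3$ the kernel is $\mathbb C[D_0]$, and $\partial K_0=D_0$. If $\partial^{k+1}A=0$, then $\partial^k$ kills $k!\,D_0^kA-K_0^k\,\partial^kA$. By induction $\mathcal B\subset\mathbb C[D_0^{\pm1},K_0]$. The lines $r=vt$ lie in $Z\cap\{D_0=0\}$, and $K_0=-2v\cdot v$ takes every value on them. So no negative power of $D_0$ can occur.

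*Step 4: $n=3$.* Along a planar cubic, the normal part of $\delta r$ does not affect $\delta s$ or $\delta q$. So the planar result applies to the restriction of $A\in\mathcal B$ to each real plane.

Any two planes share a line. The cubics $(t-a)^3+b$ along that line lie in $Z$, and on them $D_0=18b$ and $K_0=-18ab$ are independent. The constant, or the polynomial in $D_0,K_0$, is therefore the same for all planes. Lemma 3 finishes the proof. ∎

We can now solve (4) for a general force.

**Proposition 7.** *Let $A\in\mathbb C[\mathcal C]$ satisfy (4).*

*(a) If $f$ is not of the form $p(s)+cs^{-2/3}$ with $p$ a polynomial, then $A\in\mathcal G$.*

*(b) If $f$ is of that form with $c\ne0$, then $A\in\mathcal G^+$.*

*Proof.* By (5), the elements of the asserted algebra satisfy (4). It therefore suffices to treat the part $A_d$ of $A$ of highest degree. Write $\delta=\delta_{A_d}$.

*Step 1: replacing the force.* Call $\hat f\in\mathcal U$ a *companion* of $f$ if it is killed by every operator in $\mathcal D$ that kills $f$. By Lemma 1, there is then a $\mathcal D$-linear map $\mathbb C(s)\otimes_{\mathbb C[s]}C^\infty(I)\to\mathcal U$ sending $f$ to $\hat f$.

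The ring $\mathbb C[r]$ is free over $\mathbb C[s]$, with a basis of harmonic polynomials. In this basis, (4) is a finite system of $\mathcal D$-linear relations among functions of $s$. Applying the map gives

$$\delta_A(\hat fq)=X_0\hat B,\qquad \hat B\in\mathcal U\otimes_{\mathbb C[s]}\mathcal P. \tag{8}$$

We may project (8) onto any summand of $\mathcal U$. We may also add a polynomial to $\hat f$ in (8).

*Step 2: choosing the companion.* In case (b) take $\hat f=s^{-2/3}$. In case (a), if no nonzero operator kills $f$, take $\hat f=e^s$.

Otherwise the companions are the solutions of the minimal equation of $f$. They cannot all lie in $\mathcal W=\mathbb C[s]+\mathbb Cs^{-2/3}$. If they did, $f$ would agree with an element of $\mathcal W$ between consecutive singular points of the equation, and hence on all of $I$ by smoothness.

Choose a companion outside $\mathcal W$ that lies in a single summand. If it has no exponential factor, apply $\partial/\partial(\log s)$, which commutes with $\mathcal D$, for as long as the result stays outside $\mathcal W$. This leaves $h_1\log s+h_0$, with $h_1\in\mathcal W$ and $h_0$ free of logarithms. After discarding a polynomial and normalizing, one of the following holds.

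- (i) $\hat f=e^Qh$, with $Q\ne0$ and $0\ne h\in\mathcal U_0$.
- (ii) The top-degree part of $\hat f$ is $s^\alpha$ with $\alpha\notin\mathbb N\cup\{-2/3\}$, or $s^\alpha\log s$ with $\alpha\in\mathbb N$.
- (iii) The top-degree part is $s^{-2/3}(\log s+c)$ and $s^{-2/3}$ is a companion; or $\hat f=s^{-2/3}+cs^{-2/3-j}+\cdots$ with $c\ne0$ and $j\ge1$.

*Step 3: case (i).* With $\hat B=e^QB$, equation (8) reads

$$\dot B+Q'\dot sB=(Q'h+h')\,q\,\delta_As+h\,\delta_Aq .$$

Order degrees by real part and then by imaginary part. If $\delta s\ne0$, the highest-degree terms give $\dot sB_{\rm top}=h_{\rm top}\,q\,\delta s$. Since $\dot s=2r\cdot v$ is irreducible, it divides $\delta s$. Thus $\delta$ is $\infty$-null, and Proposition 6 applies.

*Step 4: case (ii), and the function $s^{-2/3}$.* Let $h$ be the top-degree part of $\hat f$. Then $\delta(hq)=X_0B$, with $B\in s^\alpha\mathcal P[1/s][\log s]$. We use the identity

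$$X_0(s^\beta P)=s^{\beta-1}(\beta\dot sP+s\dot P). \tag{9}$$

For $\beta\ne0$, the bracket is divisible by $s$ only if $P$ is, because $s$ and $\dot s$ are coprime.

First, $B$ contains no higher power of $\log s$ than $h$ does. Otherwise its top coefficient $B_k$ satisfies $\dot B_k=0$. By (9), $\alpha$ is then an integer and $B_k\in\mathbb C[\mathcal C]$. The coefficient of $\log^{k-1}s$ in $X_0B$ is $\dot B_{k-1}+kB_k\dot s/s$, which has nonzero residue at $t=\infty$ along a generic cubic. The same coefficient in $\delta(hq)$ is a polynomial or is $O(t^{-2})$, a contradiction.

If $h=s^\alpha$, then (9) gives $B=s^\alpha P$ with $P\in\mathcal P$. If $h=s^\alpha\log s$, write $B=B_1\log s+B_0$. Then

$$\dot B_1=\delta(s^\alpha q),\qquad s\dot B_0=s^\alpha q\,\delta s-\dot sB_1,$$

and (9) shows that $B_1,B_0\in\mathcal P$. For $\alpha=0$ these are the equations in (6). For $\alpha\ge1$ they show that $s$ divides $B_1$, and (9) then gives $B_1=s^\alpha P$.

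So for $\alpha\ne0$ we have (7), and the equations in (6) follow with $R=(\dot P-\delta q)/\alpha$. The left side of (7) has degree at most $10$ in $t$ along cubics. Thus $\deg P\le5$ unless $\deg P=-6\alpha$, and the degree bounds in (6) hold.

Hence $\delta$ is $\alpha$-null. Proposition 6 settles case (ii) and part (b). It also shows that $A_d=\Psi(H_0,\Phi,D_0,K_0)$ in case (iii).

*Step 5: case (iii).* In the first alternative, take the top-degree part of (8). In the second, take the part lower in degree by $2j$, whose left side is

$$\delta_{A_{d-2j}}(s^{-2/3}q)+c\,\delta(s^{-2/3-j}q).$$

By (5) and (9), either alternative gives

$$s^\beta(c'\chi q+\Theta)=X_0(s^{\beta+1}P),\qquad P\in\mathcal P.$$

Here $c'\ne0$, $\beta\notin\mathbb Z$, and $\Theta\in\mathcal P$ vanishes to second order at $r=0$. Divide by $s^\beta$ and compare the terms linear in $r$. At $r=0$ we get $c'\chi\,u=2(\beta+1)P\,v$. Since $n\ge2$, it follows that $\chi=0$ at $r=0$.

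At $r=0$ the functions $t$, $H_0$, $\Phi=-v\wedge u$, $\Delta=-u\cdot v$ and $-2v\cdot v$ are algebraically independent. Hence so are $t,H_0,\Phi,D_0,K_0$. Therefore $\Psi_D=\Psi_K=0$, and $A_d\in\mathcal G$. ∎

### 4.4 Forces with a Nonconstant Polynomial Part

Condition (4) cannot detect the polynomial part of $f$. For it we expand about zero thrust instead.

**Proposition 8.** *If $f=p(s)+cs^{-2/3}$ with $\deg p=m\ge1$, then every polynomial conserved quantity is a polynomial in $H$ and $\Phi$.*

*Proof.* Give $t,r,v,u,w$ the grades $-m,\,1,\,m+1,\,2m+1,\,3m+1$. By Lemma 2(a) and (c), $F$ has a part of highest grade, a priori with logarithms. That part is conserved for the leading monomial of $p$, so it is a polynomial by Lemma 2(b). If the proposition holds for the monomial, we can subtract the corresponding polynomial in $H,\Phi$ and repeat. The leading grades are then decreasing nonnegative integers, so the process ends.

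After a complex scaling we may thus assume $f=(m+1)s^m$ and $V=-\frac12s^{m+1}$. By Lemma 4 with $\mathcal Y=\{X\}$, it suffices to show that a homogeneous polynomial $A$ conserved on $Z$ is constant there. Planes are invariant, so by Lemma 3 we may take $n=2$.

Suppose first that $A\ne0$ on $Z$ is independent of $t$ and rotation invariant. Put

$$M=m+2,\qquad \epsilon=1/M,\qquad \ell=r\wedge v,\qquad \rho=r\cdot v,$$

so that $v\cdot v=2E+s^{M-1}$ and $\rho^2=s^M+2Es-\ell^2$.

The momenta conjugate to $(r,v)$ are $(w,-u)$. Replace $(r,v)$ by $s$, the polar angle, $E$ and $\ell$, with momenta $p_s,\Phi,p_E,p_\ell$. Then $-u=p_Ev+p_\ell r^\perp$, and on $\Phi=0$,

$$H=2\rho\,(p_s-\mathcal K),\qquad \mathcal K=\frac{(v\cdot v)\,p_E^2+2\ell\,p_Ep_\ell+s\,p_\ell^2}{4\rho}.$$

On $Z$, the function $A$ is a polynomial in $p_E,p_\ell,E,\ell,s,\rho^{\pm1}$. Its conservation means $\partial_sA=\{A,\mathcal K\}$, with the bracket taken in $(E,\ell,p_E,p_\ell)$.

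Let $A_d$ be the part of $A$ of lowest degree $d$ in $(p_E,p_\ell)$. Then $\partial_sA_d=0$, so $A_d$ depends only on $(E,\ell,p_E,p_\ell)$ and is holomorphic near $(E,\ell)=(0,1)$. Also $\partial_sA_{d+1}=\{A_d,\mathcal K\}$. Integrating over any cycle $\Gamma$ of the curve $\rho^2=s^M+2Es-\ell^2$ gives

$$\{A_d,G_\Gamma\}=0,\qquad G_\Gamma=4\oint_\Gamma\mathcal K\,ds .$$

Set $a=Ep_E$ and $b=\ell p_\ell$. From $\oint d\rho=0$ we get $\oint s^{M-1}ds/\rho=-2\epsilon E\oint ds/\rho$. Hence

$$G_\Gamma=\frac{2\phi_1}{E}\oint_\Gamma\frac{ds}\rho+\frac{b^2}{\ell^2}\oint_\Gamma\frac{s\,ds}\rho,\qquad\phi_1=a\big((1-\epsilon)a+b\big).$$

At $E=0$ the curve is $\rho_0^2=s^M-\ell^2$. It has the symmetry $s\mapsto\zeta s$, where $\zeta=e^{2\pi i/M}$. Let $\Gamma$ encircle two adjacent branch points, and put $\Gamma_j=\sum_k\zeta^{-jk}\,(\zeta^k\Gamma)$. The integral of $s^{k-1}ds$ over $\Gamma_j$, against any odd power of $\rho_0$, vanishes unless $k\equiv j \pmod M$. Moreover

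$$\oint_{\Gamma_j}\frac{s^{j-1}ds}{\rho_0}=\pm2M(1-\zeta^j)\int_0^{\ell^{2\epsilon}}\frac{s^{j-1}ds}{\rho_0}=C_j\,\ell^{2j\epsilon-1},$$

and $C_1,C_2\neq0$ because $M\ge3$. Now expand $1/\rho=1/\rho_0-Es/\rho_0^3+\cdots$ and use $\partial_\ell\rho_0^{-1}=\ell\rho_0^{-3}$. This gives

$$G_{\Gamma_1}=2C_1E^{-1}\ell^{2\epsilon-1}\big(\phi_1+O(E)\big),\qquad G_{\Gamma_2}=C_2\,\ell^{4\epsilon-3}\big(\phi_2+O(E)\big),$$

where $\phi_2=2(1-4\epsilon)\phi_1+b^2$.

By homogeneity, $A_d=E^i\big(\ell^j\psi(a,b)+O(E)\big)$, for a nonzero binary form $\psi$ of degree $d$. The variables $(\log E,\log\ell;\,a,b)$ are canonical. The lowest terms in $E$ of the two brackets therefore give

$$\psi\,(i\partial_a+j\partial_b)\phi_1=\phi_1\big(-\partial_a+(2\epsilon-1)\partial_b\big)\psi, \tag{10}$$

$$\psi\,(i\partial_a+j\partial_b)\phi_2=(4\epsilon-3)\,\phi_2\,\partial_b\psi. \tag{11}$$

Compare the multiplicities of a linear factor of $\psi$ other than $a$. By (10) it is $(1-\epsilon)a+b$ or $(2\epsilon-1)a+b$. By (11) it divides $\phi_2$. But

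$$\phi_2(1,\epsilon-1)=(1-\epsilon)^2,\qquad\phi_2(1,1-2\epsilon)=28\epsilon^2-26\epsilon+5,$$

and neither vanishes, since the last quadratic has no rational root.

So $\psi$ is a multiple of $a^d$. Then (10) gives $i=-d$ and $j=(1-\epsilon)d$. The coefficient of $b$ in (11) gives $6\epsilon d=0$. Hence $d=i=j=0$, so $A$ has grade zero and is constant.

If $A$ is independent of $t$ but not rotation invariant, decompose it into rotation eigenfunctions. Multiplying each by its mirror image shows that it has grade zero. Finally, suppose $A$ has degree $k\ge1$ in $t$. Then $\partial_t^kA$ is a nonzero constant, so $\partial_t^{k-1}A$ has grade $-m$ and is a nonzero multiple of $t$. This is not conserved. ∎

### 4.5 Superposition of the Two Exceptional Laws

**Proposition 9.** *If $f=\nu+cs^{-2/3}$ with $\nu c\ne0$, then the leading part of every polynomial conserved quantity lies in $\mathcal G$.*

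*Proof.* By Proposition 7, $F_N=\Psi(H_0,\Phi,D_0,K_0)$. A tilde will denote evaluation at $(H,\Phi,D,K)$. Take $V=-\frac12\nu s-\frac32cs^{1/3}$. By (2) and direct differentiation,

$$X\tilde\Psi=4\nu\tilde\chi q,\qquad \kappa+X^2s=5q+4\nu s+8cs^{1/3},\qquad\kappa=K+tD+t^2H .$$

Holding $H,\Phi,D,K$ fixed in the integral, define

$$B=\int_0^t(\tilde\Psi_D-\tau\tilde\Psi_K)(K+\tau D+\tau^2H)\,d\tau+\tilde\chi\,\dot s+\tilde\Psi_K\,s .$$

Its weights are at most $N-2$, and

$$XB=\tilde\chi\,(\kappa+X^2s)+4\nu q\,(\partial_D-t\partial_K)B.$$

Let $F^*=F-\tilde\Psi+\frac45\nu B$, so that $F^*_N=0$. Then $XF^*$ has weights at most $N-3$. Its part of weight $N-3$ is $\frac{32}5\nu c\,\chi s^{1/3}$ plus a polynomial. The equation of weight $N-1$ shows that $G=F^*_{N-2}$ lies in $\mathbb C[\mathcal C]$. The equation of weight $N-3$ then shows that

$$\tfrac{32}5\nu\,\chi s^{1/3}-\delta_G(s^{-2/3}q)$$

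is exact. As in Steps 1 and 4 of Proposition 7, its primitive can be taken in $s^{1/3}\mathcal P$.

Along a cubic write $s=s_6t^6+s_5t^5+\cdots$, with $s_6\ne0$. Then $s^{1/3}$ is single-valued near $t=\infty$, so the expression above has zero residue there.

Since $q=6s_6t^4+4s_5t^3+\cdots$, the function $s^{-2/3}q$ has zero residue at infinity for every such cubic. So does its variation $\delta_G(s^{-2/3}q)$. Writing $s^{1/3}=s_6^{1/3}\sum_ke_kt^{2-k}$, we obtain

$$e_3\Psi_D=e_4\Psi_K .$$

Now $s_6^ke_k$ is a polynomial congruent to $\binom{1/3}{k}s_5^k$ modulo $s_6$. The polynomials $s_6=w\cdot w/36$ and $s_5=u\cdot w/6$ are coprime. Hence $s_6$ divides $\Psi_K(H_0,\Phi,D_0,K_0)$, which therefore vanishes when $w=0$.

At $t=0$ and $w=0$ its arguments are $-\frac12u\cdot u$, $-v\wedge u$, $-u\cdot v$ and $3r\cdot u-2v\cdot v$. These are algebraically independent. So $\Psi_K=0$, and then $\Psi_D=0$. ∎

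### 4.6 The Complete List of Conserved Quantities

*Proof of the Theorem.* All the listed quantities are conserved. If $f$ is constant, then (1) is linear, and by Lemma 2, $F$ is a polynomial in the initial values. If $f=p+cs^{-2/3}$ with $p$ nonconstant, Proposition 8 applies.

In every other case, Propositions 7 and 9 place the leading part of $F$ in $\mathcal G$, or in $\mathcal G^+$ when $f=cs^{-2/3}$. Subtract the same polynomial in $H,\Phi$, or in $H,\Phi,D,K$. The remainder is conserved and has smaller leading weight. Leading weights are nonnegative integers, so finitely many subtractions leave zero. ∎

*Proof of the Corollary.* For constant $f$, the $2n$ quantities

$$v_iw_i-fr_iu_i-\tfrac12u_i^2,\qquad w_i^2-fu_i^2\qquad(i=1,\dots,n)$$

are conserved, independent and in involution. In case 3 there are only $1+\binom n2$ independent quantities. In case 2 there are $3+\binom n2$, and $\partial_t$ acts nontrivially on them, so at most $2+\binom n2$ independent ones are free of $t$. For $n=2,3$ this is less than $2n$. ∎

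## 5 Demonstration on Particular Fields

**Gravitational fields.** For Newton's law, $f=-\mu s^{-3/2}$, the quantities of [6] generate all polynomial conserved quantities. In particular, the Laplace–Runge–Lenz vector has no counterpart of any degree under optimal thrust. The same conclusion holds for planar motion in the equatorial field of an oblate planet, and for the Yukawa, Plummer and isochrone fields.

**The inverse cube-root law.** Here every extremal obeys the exact relation

$$3\,r\cdot u-4E=K+Dt+Ht^2 .$$

Eliminating time gives the conserved quantity

$$(3\,r\cdot\dot u-\dot r\cdot u)^2-4H\,(3\,r\cdot u-4E)=D^2-4HK,$$

which is quartic in the velocities. By the Theorem, adding any nonzero Hooke term removes both $D$ and $K$.

**The role of the dimension.** The restriction $n\ge2$ is needed. On a half-line with $g=kx^{-5/3}$ we have $X\Delta=2H-4gu$, and direct differentiation shows that

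$$\Delta^2-4H\kappa+12k\,x^{-2/3}u^2$$

is conserved. This force law is not exceptional in the plane or in space.

## 6 Conclusion

The Killing equations of the minimum-energy thrust problem were solved to all orders in the velocities, for every smooth central field in two and three dimensions. Beyond the Hamiltonian and the rotational integrals, conserved quantities polynomial in the velocities exist only for Hooke's law and the inverse cube-root law. Only the first is completely integrable by such quantities. The result does not address quantities that are not polynomial in the velocities, quantities that contain the accumulated cost, or problems with bounded thrust.

## Appendix: Proof of Lemma 5

Write $x=\sum x_jt^j$ and $y=\sum y_jt^j$ for the cubics $r_1\pm ir_2$. Then $s=xy$, $q=\frac12(\ddot xy+x\ddot y)$, and

$$H_0=3(x_1y_3+x_3y_1)-2x_2y_2,\qquad -i\Phi=3(x_0y_3-x_3y_0)-x_1y_2+x_2y_1 .$$

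We work at the point

$$x=t^3-3t+2=(t-1)^2(t+2),\qquad y=t^2+1 .$$

It lies in $Z\cap\mathcal C^\circ$, and $dH_0,d\Phi$ are independent there. At this point

$$s=t^5-2t^3+2t^2-3t+2,\qquad q=4t^3+2 .$$

It suffices to prove the assertion at this one point. Indeed, the space of null vectors in $TZ$ is the kernel of a continuously varying matrix, so its dimension cannot increase nearby, and the three stated vectors remain independent.

Let $\delta\in TZ$ be null. Since $s(1)=\dot s(1)=0$ and $q(1)\ne0$, we have $\delta s(1)=0$, that is, $\delta x(1)=0$. This is a nontrivial condition on the six-dimensional space $TZ$, which contains $(\delta x,\delta y)=(1,0)$. The five-dimensional subspace it defines consists of the vectors

$$\delta r=(c_0+c_1t)\dot r+c_2r+\text{(rotation)}+\mu\,(0,z),\qquad z=t^3+3t+2,$$

where the last term is written in the coordinates $(x,y)$.

If $\alpha=\infty$, then $\deg\delta s\le5$ forces $\mu=0$. Since $\dot s$ does not divide $s$, also $c_2=0$. This is the assertion.

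Let $\alpha$ be finite. We first arrange that $\deg P\le5$. At our point the left side of (7) has degree at most $9$, so $\deg P>5$ forces $\deg P=-5\alpha$. It also forces $6\alpha\in\mathbb Z$, by the definition of $d_\alpha$. Then $\alpha$ is a negative integer, and we lower the degree by subtracting a multiple of the solution $(s^{-\alpha},-\dot ss^{-\alpha-1})$.

Now subtract $\big((c_0+c_1t)q,\ 2c_2q\big)$ from $(P,R)$. With $\lambda=c_1+(2\alpha+2)c_2$, system (6) becomes

$$\mu\,qxz=\dot sP+sR,\qquad \mu\,(6t^4+12t)+\lambda q=\dot P-\alpha R .$$

We must show that $\mu=\lambda=0$. Expansion verifies that $qxz=\dot sP_0+sR_0$, where

$$P_0=2t^3+2t^2-4t,\qquad R_0=4t^4-2t^2+4 .$$

The polynomials

$$\sigma=\frac{s}{t-1}=t^4+t^3-t^2+t-2,\qquad \pi=\frac{\dot s}{t-1}=5t^3+5t^2-t+3$$

are coprime. So $P=\mu P_0+\sigma S$ and $R=\mu R_0-\pi S$, with $S=k_0+k_1(t-1)$. The second equation becomes

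$$\mu W+\lambda q=k_0(\dot\sigma+\alpha\pi)+k_1(1+\alpha)\dot s,\qquad W=6t^4+12t-\dot P_0+\alpha R_0 .$$

The coefficients of the four polynomials are as follows.

| | $t^4$ | $t^3$ | $t^2$ | $t$ | $1$ |
|---|---|---|---|---|---|
| $W/2$ | $3+2\alpha$ | $0$ | $-3-\alpha$ | $4$ | $2+2\alpha$ |
| $q/2$ | $0$ | $2$ | $0$ | $0$ | $1$ |
| $\dot\sigma+\alpha\pi$ | $0$ | $4+5\alpha$ | $3+5\alpha$ | $-2-\alpha$ | $1+3\alpha$ |
| $\dot s$ | $5$ | $0$ | $-6$ | $4$ | $-3$ |

The minors omitting the last and the next-to-last column are, respectively,

$$6(11\alpha^2-11\alpha-10)\qquad\text{and}\qquad-3(51\alpha^2+99\alpha+40).$$

The first quadratic is irreducible over $\mathbb Q$ and is not proportional to the second, so they have no common root. The rows are therefore independent for every $\alpha$, and $\mu=\lambda=0$. ∎
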